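# Operating points alone can approximate any spike count correlation matrix among weakly coupled neurons that share two inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations between spike trains depend on the architecture of a network and on the operating points (input mean and variance) of its cells. We ask how much freedom remains once the architecture is fixed. According to linear response theory, little does: excitatory networks have nonnegative total correlations, and two common inputs add a covariance of rank at most two. We prove that the underlying integrate-and-fire networks obey no such constraints. We consider leaky or exponential integrate-and-fire cells with white noise, a refractory period, and unequal drift at reset and threshold. Take any group of cells that share two presynaptic cells, with all other connections arbitrary. For any tolerance, if the overall synaptic strength is small enough, suitable operating points bring the total spike count correlations of the group within that tolerance of *any* correlation matrix. Finitely many different matrices can be obtained at once, at suitably chosen window lengths, and tonic firing rates can be prescribed as well. The operating points we use are extreme: the two shared cells fire near their maximal rate, and the cells of the group have low noise and finely tuned inputs. In this limit we obtain an explicit formula for the correlations, from which the magnitudes of all synaptic weights drop out.

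## Author summary

Does the wiring of a circuit limit the ways in which its neurons can fluctuate together? The standard approximation says that it does, and strongly. We show that in a widely used model, weakly coupled neurons that listen to the same two cells can be made to display almost any pattern of correlations, simply by adjusting the background input to each cell. The two shared cells act as clocks that slowly drift relative to one another. Each listener converts this drift into a change of its firing rate, in a way that depends delicately on its own period. The required tuning is too fine to be a model of a real circuit, but it shows that rules linking wiring to correlations need assumptions about the state of the cells.

## Introduction

A central aim in the study of correlated activity is to relate it to connectivity. Linear response theory provides the most widely used link [1–4]. For networks of integrate-and-fire neurons, Trousdale, Hu, Shea-Brown and Josić [1] expressed cross-correlations approximately as sums over paths through the network. They emphasized that a fixed circuit can produce quite different correlations at different operating points, and illustrated this with excitable and oscillatory cells. Such dependence is also known for unconnected pairs [5] and for heterogeneous networks [6].

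This raises a question that, to our knowledge, has not been addressed: as the operating points range over all their values, which correlation matrices can a given architecture produce? A count of parameters suggests that the answer is very few. There are two numbers to adjust per cell, while the number of correlation coefficients grows quadratically. Within linear response theory this argument is correct.

Here we show that it fails for the spiking network itself. If a group of cells shares two presynaptic cells and coupling is sufficiently weak, every correlation matrix on the group can be approximated. The remaining connections, and the signs and relative sizes of all weights, are irrelevant.

The proof identifies a mechanism that is absent from the path expansion. We place the two shared cells in a regime where they fire almost periodically, and show that count fluctuations elsewhere are dominated by the slow drift of their relative phase. Each cell rectifies the interference between the two trains. At low noise, the rectification has a pole wherever the cell's period is resonant with that of the inputs. We then show that a single period can be placed near many poles at once, at independently chosen distances. The construction needs very fine tuning and very long windows, and we return to these limitations in the Discussion.

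## Network model and linear response prediction

### Network model

We use the model of [1], with identical intrinsic parameters and no external signals. The membrane potentials of $N$ cells obey

$$\tau\dot v_i=-(v_i-E_L)+\psi(v_i)+E_i+\sqrt{\sigma_i^2\tau}\,\xi_i(t)+\epsilon\sum_jW_{ij}(J_j*y_j)(t).\tag{1}$$

The $\xi_i$ are independent white noises, and $y_j$ is the spike train of cell $j$. The kernel $J_j$ is a delayed $\alpha$-function of unit area, with Fourier transform

$$\tilde J_j(n)=e^{-2\pi\mathrm in\tau_{D,j}}\,(1+2\pi\mathrm in\tau_{S,j})^{-2}.$$

A cell spikes on reaching $v_{\rm th}$ and is then held at $v_r<v_{\rm th}$ for a refractory period $\tau_{\rm ref}>0$. We choose the unit of time so that $\tau_{\rm ref}=1$. The real matrix $W$ is the architecture, $\epsilon>0$ sets the overall synaptic strength, and $(E_i,\sigma_i)$, with $\sigma_i>0$, is the operating point of cell $i$.

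It is convenient to write Eq. (1) as

$$dv_i=\big(F(v_i)+\mu_i+\epsilon f_i\big)\,dt+s_i\,dB_i,\tag{2}$$

where $F(v)=(E_L-v+\psi(v))/\tau$, $\mu_i=E_i/\tau$, $s_i=\sigma_i/\sqrt\tau$ and $f_i=\tau^{-1}\sum_jW_{ij}J_j*y_j$. We assume throughout that

$$\psi\text{ is bounded and }C^2\text{ on }(-\infty,v_{\rm th}],\qquad F(v_r)\ne F(v_{\rm th}).\tag{3}$$

This includes every leaky integrate-and-fire cell ($\psi=0$) and the exponential integrate-and-fire cell used in [1].

We call $\mu$ *tonic* if $G=F+\mu$ is positive on $(-\infty,v_{\rm th}]$. Without noise, a tonic cell has period $\alpha=1+\int_{v_r}^{v_{\rm th}}dv/G$. These periods fill an open interval $\mathcal I$, and we call their reciprocals *tonic rates*. In the two models just mentioned, every rate strictly between $0$ and $1/\tau_{\rm ref}$ is tonic.

### Measures of spike count correlation

The network has a unique stationary state (see Methods). Let $r_i$ be the rate of cell $i$, and $N_i(T)$ its spike count in a window of length $T$. We write

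$$\Sigma_{ij}(T)=\frac{\operatorname{cov}(N_i(T),N_j(T))}{T},\qquad \rho_{ij}(T)=\frac{\Sigma_{ij}(T)}{\sqrt{\Sigma_{ii}(T)\Sigma_{jj}(T)}},$$

and use $T=\infty$ for the long-window limit. A *correlation matrix* is a symmetric positive semidefinite matrix with unit diagonal.

### Constraints implied by linear response

The theory of [1] predicts

$$\Sigma(\infty)\approx(I-K)^{-1}C^0(I-K^{\top})^{-1},\qquad K=\epsilon\operatorname{diag}(\partial r_i/\partial E_i)\,W.\tag{4}$$

Here $C^0$ is the diagonal matrix of long-window count variances per unit time. These variances and the positive gains $\partial r_i/\partial E_i$ refer to isolated cells whose mean inputs include the mean synaptic input. The right side of Eq. (4) has three properties at all operating points.

- **Sign.** If $W\ge0$ and the expansion in powers of $K$ converges, all correlations are nonnegative.
- **Rank.** If only two cells make synapses, the covariance of the others is a diagonal matrix plus one of rank at most two. The same holds in the all-to-all network of [1], where $W$ has rank one.
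- **Dimension.** For any $W$, the prediction is a rational function of $2N$ numbers. The predicted correlation matrices of $k$ cells therefore lie in a semialgebraic set of dimension at most $2N$. This set is nowhere dense among correlation matrices if $k(k-1)/2>2N$.

## Results

We first state the main result, and then describe the three limits from which it follows. Proofs are given in the Methods.

### Correlations among cells that share two inputs

We call cells 1 and 2 the *sources*.

**Theorem 1.** *Assume (3). Let $W$ be any real matrix, and let $S\subset\{3,\dots,N\}$ be a set of $k$ cells with $W_{i1}W_{i2}\neq0$ for all $i\in S$. Fix a tolerance $\eta>0$, an integer $M\ge0$, and tonic rates $r_i^*$, $i\in S$. There is $\epsilon_0>0$ such that the network (1) has the following property for each $\epsilon\in(0,\epsilon_0)$.*

*For every list $\Gamma^0,\dots,\Gamma^M$ of $k\times k$ correlation matrices, there are operating points $(E_i,\sigma_i)_{i\le N}$ and windows $\infty=T_0>T_1>\dots>T_M>0$ such that*

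$$|\rho_{ij}(T_l)-\Gamma^l_{ij}|<\eta\quad\text{and}\quad|r_i-r_i^*|<\eta\qquad(i,j\in S,\ 0\le l\le M).$$

The threshold $\epsilon_0$ does not depend on the matrices $\Gamma^l$. One network, with one set of weights, approximates all of them.

The three constraints above therefore all fail. In a purely excitatory network, the total correlation of two cells can be close to $-1$. Unconnected cells with two common inputs can display any correlation structure, to within $\eta$. So can $N-2$ cells of a weakly coupled all-to-all network, whether or not it is precisely balanced.

This is not caused by a divergence of the path expansion of Eq. (4). At the operating points we construct, $\|K\|=O(\epsilon)$, and Eq. (4) predicts $\rho_{ij}(\infty)=O(\epsilon)$ for distinct $i,j\in S$ (see Methods).

Multiplying the weights by $\epsilon$ is equivalent to keeping them fixed and stretching the voltage axis of the cells by $1/\epsilon$. If that voltage scale may also be adjusted, the theorem applies to weights of any size.

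### Slow drift of the phase between the sources

We give both sources the large noise intensity $s_1=s_2=1/\delta$. Perhaps surprisingly, this turns them into clocks. A source usually reaches threshold just after its refractory period ends, and so fires with period close to 1. With probability of order $\delta$ it first makes a long excursion, which shifts its phase. Large noise also makes the sources insensitive to feedback from the network.

On the slow time scale $u=\delta t$, the phase shifts of a source occur with the jump measure $\Pi$ below. The $n$th harmonic of the phase difference then decays at rate $\Psi_n$:

$$\Pi(t,\infty)=\frac{2(v_{\rm th}-v_r)}{\sqrt{\pi\tau(e^{2t/\tau}-1)}},\qquad \Psi_n=2\int_0^\infty(1-\cos2\pi nt)\,\Pi(dt).\tag{5}$$

The density of $\Pi$ is comparable to $t^{-3/2}$ on $(0,1]$, and $\Pi(1,\infty)$ is finite. Hence $\Psi_n\asymp|n|^{1/2}$, where $\asymp$ denotes upper and lower bounds up to constants.

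Define the *forced network* to consist of cells $3,\dots,N$, with $y_1$ and $y_2$ replaced by periodic trains with spikes at $\mathbb Z$ and $\mathbb Z+\theta$. Let $R_i(\theta)$ be the mean rate of cell $i$ in this network, and $\hat R_i(n)$ its Fourier coefficients in $\theta$. Set $\kappa(x)=1-(1-e^{-x})/x$, which increases from $0$ to $\kappa(\infty)=1$.

**Theorem 2.** *Fix $W$, any $\epsilon$, all $\mu_i$, and $s_3,\dots,s_N>0$, and let $s_1=s_2=1/\delta$. For $i,j\ge3$ and $u\in(0,\infty]$, as $\delta\to0$ we have $r_i\to\hat R_i(0)$ and*

$$\delta\,\Sigma_{ij}(u/\delta)\longrightarrow2\sum_{n\ne0}\frac{\kappa(u\Psi_n)}{\Psi_n}\,\hat R_i(n)\overline{\hat R_j(n)}.\tag{6}$$

Thus any dependence of a rate on $\theta$, however weak, eventually dominates the fluctuations of the count.

### Rectification by weakly coupled cells

To first order in $\epsilon$, a mean rate depends only on the mean input, and hence not on $\theta$. The dependence appears at second order.

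Consider an isolated tonic cell with mean interspike interval $\alpha$. Let $p(v)$ be its stationary voltage density outside the refractory period. Let $\mathcal T$ be the passage time to threshold, and $Z(v)=-\frac{d}{dv}\mathbb E_v\mathcal T$. For $n\ge1$, let $w_n$ be the bounded solution of

$$\tfrac{s^2}{2}w_n''+Gw_n'+2\pi\mathrm in\,w_n=-Z,\qquad w_n(v_r)=w_n(v_{\rm th}).\tag{7}$$

We define the *rectification sequence* of the cell by

$$Q(n)=\frac1\alpha\operatorname{Re}\int p\,w_n'\,dv.$$

**Theorem 3.** *Fix tonic $\mu_i$ and $s_i\in(0,1]$ for $i\ge3$, with mean interspike intervals $\alpha_i$ and rectification sequences $Q_i$. In the forced network, give cell $i$ the mean input $\mu_i-\epsilon(W_{i1}+W_{i2})/\tau$, which compensates for the mean input from the sources. As $\epsilon\to0$, uniformly in $\theta$,*

$$R_i(\theta)=c_i(\epsilon)+\frac{4\epsilon^2}{\tau^2}W_{i1}W_{i2}\sum_{n\ge1}Q_i(n)\operatorname{Re}\!\left[\tilde J_1(n)\overline{\tilde J_2(n)}e^{2\pi\mathrm in\theta}\right]+O(\epsilon^3\log^2\epsilon),\tag{8}$$

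*where $c_i(\epsilon)=1/\alpha_i+O(\epsilon)$ does not depend on $\theta$.*

For real sequences, define

$$(q,q')_u=\sum_{n\ge1}h_n^2\,\kappa(u\Psi_n)\,q_nq_n',\qquad h_n=\frac{|\tilde J_1(n)\tilde J_2(n)|}{\tau^2\sqrt{\Psi_n}}\asymp n^{-17/4}.$$

We write $\|\cdot\|_u$ for the associated norm, and omit the subscript when $u=\infty$. By Parseval's identity the remainder in Eq. (8) is negligible in Eq. (6), so

$$\lim_{\epsilon\to0}\lim_{\delta\to0}\ \epsilon^{-4}\delta\,\Sigma_{ij}(u/\delta)=16\,W_{i1}W_{i2}W_{j1}W_{j2}\,(Q_i,Q_j)_u.\tag{9}$$

In the path expansion, the contributions of two common inputs are added. Here they are multiplied. With $\varsigma_i=\operatorname{sign}(W_{i1}W_{i2})$, we find for $i,j\in S$ with $Q_i,Q_j\neq0$ that

$$\lim_{\epsilon\to0}\lim_{\delta\to0}\rho_{ij}(u/\delta)=\varsigma_i\varsigma_j\,\frac{(Q_i,Q_j)_u}{\|Q_i\|_u\|Q_j\|_u}.\tag{10}$$

*Up to sign, the correlation is the cosine of the angle between the rectification sequences of the two cells.* It remains to show that these angles can be chosen freely.

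### Resonances at low noise

Let $d(x)$ be the distance from $x$ to the nearest integer, and set

$$\mathcal D=\{\alpha\in\mathcal I:\ \inf_{n\ge1}n^2d(n\alpha)>0\}.$$

By the Borel–Cantelli lemma, $\mathcal D$ has full measure in $\mathcal I$.

**Proposition 4.** *Let $\alpha\in\mathcal D$. For small $s$ there is a tonic $\mu$ at which the mean interspike interval is exactly $\alpha$. Along these operating points, $\|Q-q(\alpha)\|\to0$ as $s\to0$, where*

$$q_n(\alpha)=b_n(\alpha)+\frac{a_n(\alpha)}{n}\cot(\pi n\alpha).\tag{11}$$

*On compact subsets of $\mathcal I$, the functions $a_n,b_n$ are continuous and bounded uniformly in $n$, and*

$$a_n(\alpha)=a(\alpha)+O\big(n^{-1}+d(n\alpha)\big),\qquad a(\alpha)=\frac{1}{4\pi\alpha^2}\left(\frac1{G(v_{\rm th})}-\frac1{G(v_r)}\right)^2>0.\tag{12}$$

*Here $G$ is the drift of the noise-free cell with period $\alpha$.*

When $\alpha$ is very close to a fraction with denominator $m$, the harmonics $m,2m,\dots$ are amplified. Their sign depends on which side of the fraction $\alpha$ lies. Let $e^{(m)}$ be the sequence with $\|e^{(m)}\|=1$ that equals a positive multiple of $l^{-2}$ at $n=lm$ and vanishes elsewhere. The next result says that any multiple of $e^{(m)}$ can be added to $q$ with almost no other change.

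**Proposition 5.** *Let $\alpha^*\in\mathcal D$, $\beta\in\mathbb R$ and $\eta>0$. For every sufficiently large prime $m$ there is $\alpha\in\mathcal D$ with $|\alpha-\alpha^*|<\eta$ and*

$$\|q(\alpha)-q(\alpha^*)-\beta e^{(m)}\|<\eta.$$

Since $\alpha$ again lies in $\mathcal D$, this step can be repeated. The direction $e^{(m)}$ is the same for all cells, and the directions for widely separated primes are nearly orthogonal. To obtain $\Gamma=BB^\top$, we write the $i$th row of $B$ into the period of cell $i$, one entry per prime. Higher harmonics decorrelate faster, so further primes can be used to set the correlations at shorter windows.

## Discussion

We have shown that, at weak coupling, an architecture in which a group of cells shares two inputs is compatible with approximately any count correlations in that group. The sign, rank and dimension constraints of Eq. (4) are therefore properties of a dynamical regime, and do not follow from the wiring alone. In addition, no bound on the error of the predicted $\rho(\infty)$ can tend to zero with $\|K\|$ uniformly over operating points.

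This does not conflict with the accuracy reported in [1] at moderate noise. Nor does it conflict with the work of Clark [7] and of Wakhloo and Mizera [8], who derive formulas with the structure of Eq. (4), with effective single-cell quantities, for large random networks with weak pairwise correlations. Ocker *et al.* [9] computed nonlinear corrections to the path expansion for point process models, and Eq. (9) is a contribution of that general kind. What is new here is that such a term can dominate at arbitrarily weak coupling and can be given any shape.

The closest result in spirit is that of Williams *et al.* [10], who proved that rate networks with fixed random weights are universal approximators when only the biases are tuned. Their argument selects a subnetwork from a hidden layer whose width grows with the required accuracy. Our networks have fixed size, and can consist of just two cells besides those observed. Hoppensteadt and Izhikevich [11] proposed that the frequencies of weakly coupled oscillators select their effective connections. Methods for generating spike trains with prescribed correlations, such as [12], instead adjust a full matrix of input covariances.

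Several ingredients of the mechanism are known. Resonances of periodically driven neurons were studied in [13,14], and the second order response of noisy integrate-and-fire cells to periodic signals in [15,16]. Expansions with poles at all rational rotation numbers are classical for circle maps [17], and storing many numbers in the digits of one parameter is a familiar device [18]. Our contribution is to show that these effects control the stationary correlations of the full stochastic network, including its feedback and recurrent connections, and that they suffice to approximate every matrix.

The result has clear limits. It is an existence theorem, and we give no estimate of $\epsilon_0$, of the noise levels, or of the window lengths. The sources fire near saturation, and the inputs to the observed cells are tuned far more precisely than is biologically plausible. We do not control correlations involving the sources themselves. We also do not know whether one shared input could suffice, since our mechanism needs a relative phase. It would be useful to know how the set of attainable matrices shrinks when spiking is required to be irregular.

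## Methods

The letters $c,C$ denote positive constants that may change from line to line. The *overlap* of two probability laws is one minus their total variation distance. It is the largest probability with which they can be coupled to agree.

### Three basic estimates

A *system* is a subset of the cells, driven by prescribed spike trains of the remaining cells with interspike intervals at least 1. The full network is a system. Its *configuration* lists the voltage or remaining refractory time of each cell. Its *state* consists of the configuration and the past spike times. A *path* is a trajectory of configurations.

**(E1) Fading memory.** Refractoriness and the exponential decay of $J_j$ imply that the inputs $f_i$ are uniformly bounded. Suppose two pasts agree during the last $t_0\ge0$ units of time and are followed by the same spikes. Then the inputs at time $t$ differ by at most $Ce^{-\lambda(t_0+t)}$, for a fixed $\lambda>0$.

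**(E2) Change of drift.** Suppose two systems start from the same configuration, and their drifts, as functionals of the path, differ by $s_ie_i(t)$, with $\sum_i\int e_i^2dt\le b^2$. By Girsanov's theorem, the density of either law with respect to the other has second moment at most $e^{b^2}$, and the relative entropy is at most $b^2/2$. Hence the total variation distance is at most $b$. An event of probability $P$ under one law has probability at least $P^2e^{-b^2}$ under the other. In particular, the overlap is at least $e^{-b^2}/4$.

**(E3) Confinement.** Let $x_i=(v_{\rm th}-v_i)/\max(1,s_i)$ and $U=(1+\sum_ix_i^2)^{1/2}$. Outside refractory periods, $x_i$ has drift $-x_i/\tau+O(1)$ and noise intensity at most 1. Resets are bounded and occur at most once per unit time. After decreasing $\lambda$ if necessary, Itô's formula gives, for an initial state $x$,

$$(\mathbb E_xU_t^2)^{1/2}\le e^{-\lambda t}U(x)+C_0,$$

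with constants independent of the noise intensities.

### Ideal sources

In the *ideal network*, we replace the entire drift of each source by $(v_{\rm th}-v)/\tau$. This changes the drift by a bounded amount, while the noise intensity is $1/\delta$. By (E2), the true and ideal networks started from the same state are within total variation distance $C\sqrt{u\delta}$ on $[0,u/\delta]$.

Ideal sources are independent renewal processes. The rescaled voltage $\delta(v_{\rm th}-v)$ is an Ornstein–Uhlenbeck process centered at the threshold. Writing it as a time-changed Brownian motion and using the reflection principle, we find that the passage time from reset satisfies

$$\Pr(\mathcal T>t)=\Pr\left(|\mathcal N|<\frac{\delta(v_{\rm th}-v_r)}{\sqrt{\tau(e^{2t/\tau}-1)/2}}\right),\tag{13}$$

where $\mathcal N$ is standard normal. Thus $\delta^{-1}\Pr(\mathcal T>t)$ is bounded by, and converges to, the integrable function $\Pi(t,\infty)$. It follows that

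$$\mathbb E\mathcal T\le C\delta,\qquad|\mathbb Ee^{2\pi\mathrm in\mathcal T}|^2=1-\delta\Psi_n+o(\delta).\tag{14}$$

Equation (13) also shows that $\mathcal T$ has density at least $c\delta$ on any fixed compact subinterval of $(0,\infty)$.

### Loss of memory

**Lemma 6.** *Let $H$ be a functional of the path after time $t$, with $|H|\le1$, and let $x,x'$ be two initial states.*

*(a) For a system with fixed noise intensities,*

$$|\mathbb E_xH-\mathbb E_{x'}H|\le C(U(x)+U(x'))e^{-ct},$$

*uniformly over the prescribed trains and over bounded $\epsilon$ and $\mu_i$.*

*(b) For the network of Theorem 2, the same bound holds with $e^{-c\delta t}$, uniformly in small $\delta$.*

*Proof.* We follow the weighted coupling approach to Harris' theorem [19,20], giving the details because we need uniform constants. Write $U,U'$ for $U(x),U(x')$, and consider the condition

> **(O)** If $U+U'\le8C_0$, the two laws of the path on $[L/2,L]$ have overlap at least $c_0$.

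*Step 1: (O) implies decay at rate $c/L$, provided $L$ is large in terms of $c_0$.* Put $V=1+\beta(U+U')$ with $\beta=c_0/(4C_0)$. Let $\Delta_n$ be the supremum of $|\mathbb E_xH-\mathbb E_{x'}H|/V$ over states, prescribed trains, and functionals $|H|\le1$ of the path after time $nL$. Set $\Delta_n=2$ for $n\le0$.

Couple the two copies in blocks of length $L$. In the first block use (O) if it applies, and call the block a failure unless the paths agree on its second half. In each later block use a maximal coupling, and call it a failure if the paths disagree. Stop at the first failure.

Assume $e^{-\lambda L}\le1/2$. If $U+U'\le8C_0$, then (E3) gives

$$\mathbb E[V_L;\text{block 1 fails}]\le1-c_0+2\beta C_0+\tfrac\beta2(U+U')\le(1-c_0/2)V.$$

Otherwise, this expectation is at most $1+\frac34\beta(U+U')$. In both cases it is at most $\gamma V$, where $\gamma<1$ depends only on $c_0$.

By (E1) and (E2), the first failure occurs in block $j\ge2$ with probability at most $Ce^{-\lambda(j-3/2)L}$. The Markov property, the Cauchy–Schwarz inequality and (E3) now give

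$$\Delta_n\le\gamma\Delta_{n-1}+C\sum_{j\ge2}e^{-\lambda(j-3/2)L/2}\Delta_{n-j}.$$

Fix $\gamma'\in(\gamma,1)$. For large $L$, induction yields $\Delta_n\le2(\gamma')^n$.

*Step 2: (O) in case (a), with $c_0$ independent of $L\ge6$.* Run the copies independently until time $L/2-3$. By (E3), with probability at least $1/2$ both then have $U$ below a fixed constant.

Started from such a state, an isolated cell leaves a refractory period within two time units with probability at least $c$. Its voltage after three units therefore has density at least $c$ on $[v_r-1,v_r]$. By (E2), in the coupled system every subset of the corresponding cube with at least half its volume has probability at least $c$. Split the cube according to which of the two laws is smaller. One part has at least half the volume, so the configurations at time $L/2$ have overlap at least $c$.

Once the configurations agree, (E1) and (E2) give overlap at least $c$ for the subsequent paths. The same argument works if the copies have different prescribed trains that agree after time $L/2$.

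*Step 3: (O) in case (b), with $L=8/\delta$.* It suffices to treat the ideal network. There is a constant $t_*$ such that each source, in each copy, fires before $t_*$ with probability at least $1/2$. Its $m$th subsequent spike, with $m=\lfloor1/\delta\rfloor$, comes $m+\mathcal T_1+\dots+\mathcal T_m$ later.

The law of each summand contains the uniform law on $[1,1+2t_*]$ with weight at least $c\delta$. Hence the law of the sum contains, with weight at least $c$, a convolution of this uniform law with another probability law. It therefore has overlap at least $c/2$ with each of its translates by at most $t_*$.

We can thus make these spikes coincide in the two copies, for both sources, with probability at least $c$. By Eq. (14), they occur before time $L/4$ except with probability $O(\delta)$. From then on, use the same source noise in both copies. Conditionally on the source paths, couple the other cells as in Step 2. ∎

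Start a system from a fixed state at time $-t$. Lemma 6(a) and (E3) show that the law of its path after any fixed time converges in total variation as $t\to\infty$, to a limit independent of that state. This gives the unique stationary state of the full network and the unique periodic state of the forced network. In both, $\mathbb EU^2\le C_0^2$. The lemma also shows that $\Sigma(\infty)$ exists.

### Proof of Theorem 2

Start from the stationary state at time 0. The scaled counts $\delta N_i$ are bounded on bounded intervals of slow time, so on such intervals we may pass to the ideal network.

Source $h$ first fires at a time $t_h$, which is tight by (E3). Its $m$th later spike is at $t_h+m+D_h(m)$, where $D_h(m)$ is a sum of $m$ independent copies of $\mathcal T$. Put

$$\theta(u)=t_2-t_1+D_2(\lfloor u/\delta\rfloor)-D_1(\lfloor u/\delta\rfloor)\pmod 1.$$

Write $N_i(t,t')$ for the count in $[t,t']$. We claim that

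$$\delta N_i(u'/\delta,u''/\delta)-\int_{u'}^{u''}R_i(\theta(u))\,du\longrightarrow0\quad\text{in }L^2.\tag{15}$$

Condition on the initial state and the source trains. By Lemma 6(a), the conditional variance of the count has expectation $O(1/\delta)$. We may therefore replace the count by its conditional mean.

Fix $u>0$ and $\ell>0$. By Eq. (14), $t_h+D_h(\lfloor u/\delta\rfloor)$ is tight. So the source spikes in $[u/\delta-\ell,u/\delta+1]$ have indices within a tight distance of $\lfloor u/\delta\rfloor$. The sum of any fixed number of passage times tends to zero in probability. In this window, the source spike times are thus within $o(1)$ of those of two periodic trains with phase difference $\theta(u)$.

On $[u/\delta-\ell/2,u/\delta+1]$, replace the source trains by these periodic trains, using (E1) and (E2). Then replace the starting state by the periodic state, using Lemma 6(a). The conditional mean count in $[u/\delta,u/\delta+1]$ differs from $R_i(\theta(u))$ by at most $Ce^{-c\ell}+o(1)$, in probability. Letting $\ell\to\infty$ and integrating over $u$ proves Eq. (15), since all quantities are bounded. The same comparison shows that $R_i$ is continuous.

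Next, Eq. (14) gives, for integers $n,n'$ and $0<u<u'$,

$$\mathbb Ee^{2\pi\mathrm i(n\theta(u)+n'\theta(u'))}=\mathbb E\big[e^{2\pi\mathrm i(n+n')(t_2-t_1)}\big]\,e^{-u\Psi_{n+n'}-(u'-u)\Psi_{n'}}+o(1).$$

Approximate $R_i$ and $R_j$ uniformly by trigonometric polynomials. By stationarity of the true network, we may translate all counting windows by $u_0/\delta$. Letting $\delta\to0$ and then $u_0\to\infty$ removes the terms with $n+n'\ne0$. Hence $r_i\to\hat R_i(0)$. Moreover, the covariance of the scaled counts in any two bounded slow intervals converges to the integral, over their product, of

$$\sum_{n\neq0}\hat R_i(n)\overline{\hat R_j(n)}\,e^{-\Psi_n|u-u'|}.$$

The integral of $e^{-\Psi|t-t'|}$ over $[0,u]^2$ is $2u\kappa(u\Psi)/\Psi$. This proves Eq. (6) for finite $u$.

For $u=\infty$, let $Y_i^m=\delta N_i(m/\delta,(m+1)/\delta)$. Then $\delta\Sigma_{ij}(\infty)=\sum_{m\in\mathbb Z}\operatorname{cov}(Y_i^0,Y_j^m)$. By Lemma 6(b), the terms are bounded by $Ce^{-c|m|}$ uniformly in $\delta$. We can thus pass to the limit term by term. ∎

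### Estimates for a single cell

Let $\mu$ range over a compact set of tonic values, and let $0<s\le1$. Then $G(v)\ge c(1+v_{\rm th}-v)$. For bounded continuous $\varphi$, the standard formulas for one-dimensional diffusions give

$$-\frac d{dv}\mathbb E_v\int_0^{\mathcal T}\varphi(v_t)\,dt=\frac2{s^2}\int_{-\infty}^v\varphi(x)\,e^{-\frac2{s^2}\int_x^vG}\,dx,\tag{16}$$

$$p(v)=\frac{2}{\alpha s^2}\int_{\max(v,v_r)}^{v_{\rm th}}e^{-\frac2{s^2}\int_v^xG}\,dx.\tag{17}$$

The right side of Eq. (16) is an average of $\varphi/G$ over $x\le v$, and it concentrates at $v$ as $s\to0$. Taking $\varphi=1$ shows that $Z\le C/(1+v_{\rm th}-v)$ and $Z\to1/G$. Taking $\varphi=Z$ and integrating shows that $\mathbb E_v\int_0^{\mathcal T}Z\,dt\le C$ for all $v$. By the Itô isometry, starting from $v_r$,

$$\operatorname{var}\mathcal T=s^2\,\mathbb E\int_0^{\mathcal T}Z^2dt\le Cs^2.$$

With $\omega=2\pi n$, put

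$$\phi_n(v)=\mathbb E_ve^{\mathrm i\omega\mathcal T},\qquad z_n=\phi_n(v_r),\qquad\chi_n(v)=\mathbb E_v\int_0^{\mathcal T}e^{\mathrm i\omega t}Z(v_t)\,dt.$$

The bounded solution of Eq. (7) is

$$w_n=\chi_n+\frac{\chi_n(v_r)}{1-z_n}\,\phi_n.\tag{18}$$

**Lemma 7.** *Uniformly in these $\mu,s$ and in $n\ge1$,*

$$|\phi_n'|+|\chi_n'|\le C\min(n,\sqrt n/s),\qquad1-|z_n|\ge c\min(1,n^2s^2),\qquad|1-z_n|\ge c\,d(n\alpha).$$

*Proof.* Let $\mathcal T_y$ be the passage time from $v$ to $v+y$. By the strong Markov property and the boundedness of $Z$ and $\chi_n$, the increments of $\phi_n$ and $\chi_n$ between these points are at most

$$C\,\mathbb E\mathcal T_y+C\,\mathbb E\min(2,\omega\mathcal T_y).$$

We have $\mathbb E\mathcal T_y\le Cy$. Since $G>0$, comparison with driftless Brownian motion also gives $\Pr(\mathcal T_y>t)\le y/(s\sqrt t)$. Hence $\mathbb E\min(2,\omega\mathcal T_y)\le Cy\min(n,\sqrt n/s)$, which proves the first bound.

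For the second, we may assume $|z_n|\ge1/2$. The strong Markov property then gives $|\phi_n|\ge1/2$ on $[v_r,v_{\rm th}]$. Let $\varrho\ge0$ be a fixed smooth bump supported in the middle third of this interval. Multiply $\frac{s^2}2\phi_n''+G\phi_n'+\mathrm i\omega\phi_n=0$ by $\varrho\bar\phi_n$, integrate by parts, and take imaginary parts:

$$\omega\int\varrho|\phi_n|^2=\operatorname{Im}\int\big(\tfrac{s^2}2\varrho'-G\varrho\big)\bar\phi_n\phi_n'.$$

Thus the integral of $|\phi_n'|$ over the middle third is at least $cn$. By Eq. (17), $p\ge c$ there. The Itô isometry for the martingale $e^{\mathrm i\omega t}\phi_n(v_t)$ now gives

$$1-|z_n|^2=s^2\alpha\int p|\phi_n'|^2\ge cs^2n^2.$$

Finally, $\mathbb E_{v_r}\mathcal T=\alpha-1$, so the variance bound and the second estimate give

$$|z_n-e^{2\pi\mathrm in\alpha}|\le\min(2,Cn^2s^2)\le C|1-z_n|.$$

Therefore $4d(n\alpha)\le|1-e^{2\pi\mathrm in\alpha}|\le C|1-z_n|$. ∎

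By Eq. (18), the lemma has two consequences:

$$\sup|w_n'|\le C_s\sqrt n\ \ \text{for fixed }s,\qquad\quad|Q(n)|\le\frac{Cn}{d(n\alpha)}\ \ \text{uniformly in }s.\tag{19}$$

### Proof of Theorem 3

The drift of cell $i$ is $G_i+\epsilon(g_i+f_i^\circ)$. Here $f_i^\circ$ is the input from cells $3,\dots,N$, and $g_i$ is the periodic source input with its mean removed. For $n\ne0$, its Fourier coefficients are

$$\hat g_i(n)=\tau^{-1}\big(W_{i1}\tilde J_1(n)+W_{i2}\tilde J_2(n)e^{-2\pi\mathrm in\theta}\big)=O(n^{-2}).$$

Let $\langle\cdot\rangle$ denote expectation in the periodic state, averaged over a period. The functions $Z$ and $w_n'$ below are those of cell $i$, evaluated at $v_i(t)$ and set to zero while the cell is refractory.

Apply Itô's formula to the function $v\mapsto\mathbb E_v\mathcal T$ between each release from reset and the next spike. Summing and averaging gives

$$\alpha_iR_i=1+\epsilon\langle g_iZ\rangle+\epsilon\langle f_i^\circ Z\rangle.\tag{20}$$

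Do the same for $e^{2\pi\mathrm int}w_n(v)$. The boundary terms telescope, because $w_n(v_r)=w_n(v_{\rm th})$ and the refractory period is 1. Thus

$$\langle e^{2\pi\mathrm int}Z\rangle=\epsilon\,\langle e^{2\pi\mathrm int}(g_i+f_i^\circ)w_n'\rangle.\tag{21}$$

To evaluate these averages, let $H_t$ be either $\varphi(v_i(t))$ or $f_i^\circ(t)\varphi(v_i(t))$, where $|\varphi|\le1$ and the same convention applies during refractoriness. Put $\ell=\log^2\epsilon$. Restart the forced network at time $t-\ell$ from the stationary state of the uncoupled cells. By (E1) and Lemma 6(a), this changes $\mathbb EH_t$ by $O(e^{-c\ell})$.

Let $\mathbb E^0$ denote expectation for the stationary uncoupled cells, with $f_j^\circ$ still computed from their spikes. The Girsanov density of the restarted network is $1+\epsilon X_t$, up to an error $O(\epsilon^2\ell)$ in $L^2$, where

$$X_t=\sum_{j\ge3}s_j^{-1}\int_{t-\ell}^t(g_j+f_j^\circ)\,dB_j$$

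and the integrals run over nonrefractory times. Therefore

$$\mathbb EH_t=\mathbb E^0H_t+\epsilon\,\mathbb E^0[H_tX_t]+O(\epsilon^2\ell).\tag{22}$$

The first term on the right does not depend on $t$ or $\theta$. Neither does the part of the second term that comes from the $f_j^\circ$ in $X_t$. By stationarity, the remaining part equals

$$\epsilon\sum_js_j^{-1}\,\mathbb E^0\Big[H_0\int_{-\ell}^0g_j(t+t')\,dB_j(t')\Big].$$

Its average over a period in $t$ is zero, because each $g_j$ has mean zero. Hence $\langle f_i^\circ Z\rangle$ is independent of $\theta$ up to $O(\epsilon^2\ell)$.

Keeping only the first term in Eq. (22), and using Eq. (19), we also obtain

$$\langle e^{2\pi\mathrm int}(g_i+f_i^\circ)w_n'\rangle=\overline{\hat g_i(n)}\int p\,w_n'+O(\epsilon\ell\sqrt n).$$

Insert this in Eq. (21), multiply by $\hat g_i(n)$, sum over $n\ge1$, and take twice the real part. The errors are summable, and

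$$\langle g_iZ\rangle=2\epsilon\alpha_i\sum_{n\ge1}|\hat g_i(n)|^2Q_i(n)+O(\epsilon^2\ell).$$

Substituting in Eq. (20) and expanding $|\hat g_i(n)|^2$ gives Eq. (8). ∎

### Proof of Proposition 4

The mean interspike interval is continuous and strictly decreasing in $\mu$, and converges to the noise-free period as $s\to0$. The required $\mu$ therefore exists and converges to its noise-free value.

Fix $n$. As $s\to0$, voltage paths converge to the deterministic path, which crosses threshold with positive speed. Passage times converge in mean. Thus $\phi_n$ and $\chi_n$ converge pointwise to their noise-free values, and $z_n\to z=e^{2\pi\mathrm in\alpha}\neq1$. By Lemma 7 the derivatives $w_n'$ are uniformly bounded, so they converge weak-$*$ in $L^\infty$. By Eq. (17) and Scheffé's lemma, $p$ converges in $L^1$ to $\mathbf 1_{[v_r,v_{\rm th}]}/(\alpha G)$. Hence $Q(n)$ converges to its noise-free value, which we call $q_n(\alpha)$.

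To compute it, parametrize the deterministic path by $t\in[0,\alpha-1]$. Put $\zeta(t)=1/G(v(t))$ and $\hat\zeta=\int_0^{\alpha-1}e^{\mathrm i\omega t}\zeta\,dt$. Equation (18) becomes

$$w(t)=\int_t^{\alpha-1}e^{\mathrm i\omega(t'-t)}\zeta(t')\,dt'+\frac{z}{1-z}\,\hat\zeta\,e^{-\mathrm i\omega t},\qquad\dot w=-\mathrm i\omega w-\zeta.$$

We have $\int pw'\,dv=\alpha^{-1}\int\zeta\dot w\,dt$ and $\operatorname{Im}\frac z{1-z}=\frac12\cot\pi n\alpha$. Therefore

$$\alpha^2q_n(\alpha)=-\int\zeta^2dt+\omega\iint_{t<t'}\zeta(t)\zeta(t')\sin\omega(t'-t)\,dt\,dt'+\pi n|\hat\zeta|^2\cot\pi n\alpha.$$

The first two terms define $\alpha^2b_n$. One integration by parts in $t'$ shows that they are bounded uniformly in $n$. The last term gives $a_n=\pi n^2|\hat\zeta|^2/\alpha^2$. Two integrations by parts give

$$\hat\zeta=\frac{z\,\zeta(\alpha-1)-\zeta(0)}{\mathrm i\omega}+O(n^{-2}),$$

which implies Eq. (12). Positivity of $a(\alpha)$ follows from (3).

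Finally, since $\alpha\in\mathcal D$, Eq. (19) gives $h_n|Q(n)|\le C_\alpha n^{-5/4}$ uniformly in $s$. Dominated convergence yields convergence in norm. ∎

### Proof of Proposition 5

If $\beta=0$, take $\alpha=\alpha^*$. Otherwise, fix $c_*>0$ with $d(n\alpha^*)\ge c_*n^{-2}$ for all $n$. Constants below may depend on $\alpha^*$ and $\beta$, but not on $m$. Put

$$\nu_m=\Big(\sum_{l\ge1}h_{lm}^2l^{-4}\Big)^{1/2}\asymp m^{-17/4},\qquad x_m=\frac{a(\alpha^*)\,\nu_m}{\pi m^2\beta}.$$

Then $e^{(m)}_{lm}=l^{-2}/\nu_m$ and $|x_m|\asymp m^{-25/4}$.

*Choice of $\alpha$.* Take an integer $m'$ with $|m'/m-\alpha^*|\le1/m$. Since $\alpha^*$ is not an integer, a large prime $m$ does not divide $m'$. Consider the interval

$$\Lambda=\{m'/m+tx_m:\ 1\le t\le1+1/m\},\qquad|\Lambda|\asymp m^{-29/4}.$$

The points of $\Lambda$ with $d(n\alpha)<n^{-2}$ for some $n>m^5$ have measure at most

$$\sum_{n>m^5}(n|\Lambda|+2)\,2n^{-3}\le C(|\Lambda|m^{-5}+m^{-10})<|\Lambda|$$

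for large $m$. Choose $\alpha=m'/m+x\in\Lambda$ outside this set. Then $\alpha\in\mathcal D$, $|\alpha-\alpha^*|\le2/m$, and $x/x_m\to1$. Note that $n|x|\le Cm^{-5/4}$ whenever $n\le m^5$.

Call $n$ *resonant* if $m$ divides $n$ and $n\le m^5$.

*Nonresonant harmonics.* We claim that these satisfy $d(n\alpha)\ge cn^{-3}$. For $n>m^5$ this holds by construction. If $n^3\le c_*m/4$, then

$$d(n\alpha)\ge c_*n^{-2}-2n/m\ge c_*n^{-2}/2.$$

In the remaining case, $n\le m^5$, $m$ does not divide $nm'$, and $n^3>c_*m/4$. Hence

$$d(n\alpha)\ge\frac1m-n|x|\ge\frac1{2m}\ge\frac{c_*}{8n^3}.$$

By Eq. (11), $h_n|q_n(\alpha)|\le Cn^{-9/4}$ for all nonresonant $n$. Each fixed $n$ is nonresonant for large $m$, and $q_n(\alpha)\to q_n(\alpha^*)$ by continuity. By dominated convergence, the nonresonant part of $q(\alpha)$ tends to $q(\alpha^*)$ in norm.

*Resonant harmonics.* If $n=lm\le m^5$, then $n\alpha\equiv nx\pmod1$, and $nx\to0$ uniformly in $l$. Equations (11) and (12) give, again uniformly,

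$$q_{lm}(\alpha)=O(1)+(1+o(1))\frac{a(\alpha^*)}{\pi l^2m^2x_m}=O(1)+(1+o(1))\,\beta e^{(m)}_{lm}.$$

The bounded terms have norm $O(m^{-17/4})$. The part of $e^{(m)}$ with $l>m^4$ also tends to zero in norm. Hence the resonant part of $q(\alpha)$ is $\beta e^{(m)}+o(1)$ in norm. ∎

### Proof of Theorem 1

We use the following properties of the norms, for any $q$ with $\|q\|<\infty$.

- $\|q\|_u\le\|q\|$, and $\|q\|_u\to0$ as $u\to0$, by dominated convergence.
- For fixed $u$, $\|e^{(m)}\|_u\to1$ and $(e^{(m)},q)_u\to0$ as $m\to\infty$. This holds because $e^{(m)}$ vanishes below $m$ and $\Psi_n\to\infty$.

Fix the list $\Gamma^0,\dots,\Gamma^M$. We first construct $\alpha_i\in\mathcal D$ and $\infty=u_0>\dots>u_M>0$ such that, for all $i,j\in S$ and all $l$,

$$|1/\alpha_i-r_i^*|<\eta,\qquad\left|\varsigma_i\varsigma_j\frac{(q(\alpha_i),q(\alpha_j))_{u_l}}{\|q(\alpha_i)\|_{u_l}\|q(\alpha_j)\|_{u_l}}-\Gamma^l_{ij}\right|<\frac\eta2.\tag{23}$$

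Begin with any $\alpha_i\in\mathcal D$ satisfying the first inequality, and treat $l=0,\dots,M$ in turn. Let $\eta'\in(0,1)$ be small in terms of $\eta$ and $k$. At stage $l$ we choose an amplitude $A>0$ and a window $u_l$ with

$$\|q(\alpha_i)\|_{u_l}\le\eta'A\quad\text{for all }i\in S.$$

For $l=0$, simply take $A$ large. For $l\ge1$, first take $A$ so small that changing each $q(\alpha_i)$ by at most $(k+1)A$ in norm preserves the inequalities at earlier windows. Then take $u_l$ small.

Write $\Gamma^l=BB^\top$, where $B$ is a $k\times k$ matrix with unit rows. Apply Proposition 5 to every cell $k$ times in succession. In round $j$, use $\beta=A\varsigma_iB_{ij}$ for cell $i$, and the same prime $m_j$ for all cells. Take the tolerance below $\eta'A/k$, and small enough to preserve the condition on the rates. Take each prime so large that the Gram matrix of $e^{(m_1)},\dots,e^{(m_k)}$ in $(\cdot,\cdot)_{u_l}$ is entrywise within $\eta'$ of the identity.

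Each $q(\alpha_i)$ changes by at most $(k+1)A$ in norm, and the new periods satisfy

$$\Big\|\frac{\varsigma_iq(\alpha_i)}A-\sum_jB_{ij}e^{(m_j)}\Big\|_{u_l}\le2\eta'.$$

For small $\eta'$ this gives the inequality at $u_l$, and completes the construction.

By Proposition 4, we can now fix operating points with positive noise and mean interspike intervals $\alpha_i$ such that Eq. (23) holds with $Q_i$ in place of $q(\alpha_i)$. Give the other cells with $i\ge3$ any tonic operating point with $s_i\in(0,1]$. Compensate the mean inputs as in Theorem 3, and give the sources $\mu_1=\mu_2=0$ and $s_1=s_2=1/\delta$.

By Theorems 2 and 3 and Eq. (10), for every sufficiently small $\epsilon$, and then every sufficiently small $\delta$,

$$|r_i-r_i^*|<\eta,\qquad|\rho_{ij}(u_l/\delta)-\Gamma^l_{ij}|<\eta/2.$$

So far, the threshold for $\epsilon$ depends on the list. The set of lists is compact, so it has a finite $\eta/2$-net in the entrywise maximum norm. Let $\epsilon_0$ be the smallest of the thresholds for this net. ∎

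### The linear response prediction at these operating points

Rates are at most 1, so the effective mean inputs used in Eq. (4) are within $O(\epsilon)$ of the fixed values $\mu_i$. For $i\ge3$, the gain and $C^0_{ii}$ therefore have finite positive limits as $\epsilon\to0$.

For an isolated source, the rescaled voltage is an Ornstein–Uhlenbeck process with a bounded additional drift. Hence $C^0=r^3\operatorname{var}\mathcal T$ is bounded uniformly in small $\delta$. Moreover,

$$\frac{\partial r}{\partial\mu}=r^2\,\mathbb E\int_0^{\mathcal T}Z\,dt,\qquad\operatorname{var}\mathcal T=s^2\,\mathbb E\int_0^{\mathcal T}Z^2dt,$$

so the Cauchy–Schwarz inequality gives $(\partial r/\partial\mu)^2\le\delta^2C^0$. All gains are thus bounded, and $\|K\|=O(\epsilon)$. The right side of Eq. (4) is then $C^0+O(\epsilon)$, so the predicted correlations between distinct cells of $S$ are $O(\epsilon)$.
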